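# The Sample Complexity of Personalizing for Every Customer under Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Owen, Pixton and Simchi-Levi showed that under logit demand with $d$ customer features, about $d^2/\varepsilon^2$ transactions suffice to bring a price or an assortment within $\varepsilon$ of optimal for every customer. We determine the cost of this guarantee when demand is logit only conditionally on information the seller does not record. Fix the number of alternatives and an $\ell_1$ bound $R$ on the slopes. Let the features be i.i.d. from a known centered law on $[-1,1]$ whose support contains $1$. If the intercepts have an arbitrary unknown distribution, the minimax number of transactions is

$$d^{\,(1+o(1))\log(1/\varepsilon)/\log\coth(R/4)},$$

where first $d\to\infty$ and then $\varepsilon\to0$. The lower bound uses a single bounded omitted attribute, independent of the recorded ones, and it allows adaptive experiments. For finitely valued features, the revenue gap after $n$ transactions can decay polynomially in $n$ if and only if $d=O(\log n)$. For uniform binary features we also find the exact leading constant in the exponent when the slopes are random as well.

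## 1 Introduction

A seller who records many attributes rarely meets the same customer profile twice. Personalization therefore depends on transferring what was learned from past customers to new ones. Chen et al. [2022] gave a strong guarantee of this kind for customized pricing and personalized assortment optimization. Under a logit model with $\ell_1$-bounded coefficients, their plug-in policy loses $\tilde O(d/\sqrt n)$ revenue at *every* bounded feature vector, however unusual.

No database contains everything that affects a purchase. If one relevant attribute is missing, demand given the remaining attributes is a mixture of logits. Chen et al. address this concern in two ways. Their Theorem 6.1 retains the rate under misspecification, with revenue evaluated in the best-fitting logit model. They also suggest that the framework extends to mixed logit demand. This leaves open whether any method has a comparable guarantee for the revenue actually earned.

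We show that none does, and we compute the best possible exponent. Throughout, the number of alternatives is fixed and features are scaled to $[-1,1]$. Our contributions are the following.

1. *The cost of one omitted attribute.* For every sub-Gaussian design on the cube, the worst-case revenue gap stays bounded away from zero when $n$ is polynomial in $d$. This holds even if the seller knows all coefficients, knows the customer to be served, and experiments adaptively. Only the density of one bounded, independent attribute is unknown.

2. *A matching policy.* For i.i.d. centered features with a known law whose support contains $1$, we attain the exponent of the lower bound with unknown slopes and arbitrarily distributed intercepts. Asymptotically, each extra factor of $d$ in the sample size multiplies the gap by $\tanh(R/4)$. Since $1/\log\coth(R/4)\sim\frac12e^{R/2}$ for large $R$, the exponential dependence on $R$, a multiplicative constant in Chen et al., moves into the exponent of $d$.

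3. *Extensions.* For uniform binary features and random slopes, $\tanh(R/4)$ is replaced by a conformal invariant of an explicit convex set. This invariant lies strictly between $\tanh(R/4)$ and $\tanh((R+2)/4)$. We also give lower bounds for the average customer after a shift in feature means, and for finitely many latent classes.

The reason is that a utility index built from many small effects varies by only $O(R/\sqrt d)$ across typical customers, although it can reach $R$. The data reveal a few derivatives of the demand curve at one point, and the rest must be obtained by analytic continuation.

## 2 Literature Review

The closest work is Chen et al. [2022], whose models and performance criterion we use. Later offline guarantees, such as Han et al. [2025] and Zhang et al. [2026], weaken the coverage requirements while assuming exact logit demand. Fan et al. [2024] allow an unknown noise distribution in pricing, and Chen and Gallego [2021] allow nonparametric demand. Both bound cumulative regret, which does not control the loss on an individual customer.

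For the mixed logit model [McFadden and Train, 2000], Fox et al. [2012] prove identification from derivatives of the choice probabilities at a point. Our results quantify what such derivatives cost when there are many features. Noisy continuation of analytic functions is studied by Demanet and Townsend [2019] and Trefethen [2020], and the preprint *Extrapolation beyond overlap* [2026] treats minimax regression outside the observed region. In our main theorems there is no unobserved region, since every customer considered lies in the support of the design.

Bounded-norm sigmoid models can be learned in average loss with polynomially many samples [Shalev-Shwartz et al., 2011]. Berner et al. [2023] separate average from uniform learning for ReLU networks using localized bumps, which analytic demand curves cannot form. Kalavasis et al. [2024] prove transfer inequalities for low-degree polynomials. We know of no earlier determination of the exponent for uniform guarantees in high-dimensional mixed logit models.

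Several of our tools are borrowed. Continuation in a complex noise parameter, paired with analytic lower bounds, comes from population recovery [Moitra and Saks, 2013; Polyanskiy et al., 2017]. Re-expanding a Taylor series through a conformal map is classical; see Barvinok [2016]. Separating large from small weights follows Servedio [2007]. The Fourier decay of the sigmoid is used for approximation by Koehler and Wu [2025], among others.

Section 3 gives the model and Section 4 the algorithm. Section 5 treats random intercepts, and Section 6 contains the extensions. The analytic lemmas are proved in the appendices.

## 3 A General Model

There are $J\ge2$ alternatives with revenues $r_j\in(0,1]$, and a no-purchase option with $r_0=0$. A customer has recorded features $z\in[-1,1]^d$. She also has unrecorded coefficients $(a_j,\gamma_j)_{j\le J}$, drawn afresh from a distribution $G$ independently of $z$. Offered a set $S$, she chooses $j\in S$ with probability

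$$\mathbb P_z(j;S,G)=\int\frac{e^{a_j+\langle\gamma_j,z\rangle}}{1+\sum_{l\in S}e^{a_l+\langle\gamma_l,z\rangle}}\,dG .$$

We allow $a_j=-\infty$, for an alternative that is never chosen. The expected revenue is $f_z(S,G)=\sum_{j\in S}r_j\mathbb P_z(j;S,G)$.

In *customized pricing*, alternative $j$ is one product sold at price $r_j$, and the family $\mathcal A$ of feasible offers consists of the singletons. In *personalized assortment optimization*, $\mathcal A$ contains all subsets of $[J]$. Every result below holds for both applications.

**Assumption 1 (Bounded Slopes).** *With $\gamma_0=0$, almost surely $\|\gamma_j-\gamma_l\|_1\le R$ for all $0\le j,l\le J$.*

The $\ell_1$ constraint of Chen et al. implies this in both applications. Let $\mathcal G_{\rm mix}$ contain all $G$ satisfying Assumption 1. Let $\mathcal G_{\rm int}$ be the subclass with nonrandom slopes. Omitting independent attributes from a logit model gives a member of $\mathcal G_{\rm int}$. Neither class restricts the intercepts.

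**Assumption 2 (Random Design).** *The coordinates of $z$ are i.i.d. from a known law $\mu$ with mean zero and support $\mathcal X\subseteq[-1,1]$, where $1\in\mathcal X$.*

The seller meets $n$ independent customers. She chooses each offer $S_i$ using the history and $z_i$, and observes the choice $y_i$. She then selects a policy $\widehat S(\cdot)$, whose revenue gap at $z$ is

$$\Delta_z=\max_{S\in\mathcal A}f_z(S,G)-f_z(\widehat S(z),G).$$

The minimax gap and the sample complexity of a class $\mathcal G$ are

$$\mathfrak R(n,d)=\sup_r\,\inf_{\rm seller}\,\sup_{G\in\mathcal G}\,\mathbb E\sup_{z\in\mathcal X^d}\Delta_z,\qquad n^*(d,\varepsilon)=\min\{n:\mathfrak R(n,d)\le\varepsilon\}.$$

## 4 Algorithm

The algorithm joins the population to a target customer by a path of product measures. It estimates derivatives of revenue at the population end and continues them to the other end.

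Fix a resolution $\eta\ge0$. Put $I_x=[x-\eta,x+\eta]$ and $q=\inf_{x\in\mathcal X}\mu(I_x)$. Then $q>0$ if $\eta>0$, by compactness, or if $\mathcal X$ is finite. Let $\chi_x=\mathbb I_{I_x}/\mu(I_x)$. Let $\mathcal N\subseteq\mathcal X$ be a maximal set with pairwise distances exceeding $2\eta$, so that $|\mathcal N|\le1/q$. For $z\in\mathcal N^d$ and $H\subseteq[d]$, define

$$\Pi_{z,H}(t;Z)=\prod_{l\in H}\chi_{z_l}(Z_l)\prod_{l\notin H}\bigl(1-t+t\chi_{z_l}(Z_l)\bigr).$$

With $Z\sim\mu^{\otimes d}$, the function

$$P_{S,z,H}(t;G)=\mathbb E\bigl[f_Z(S,G)\,\Pi_{z,H}(t;Z)\bigr]$$

is a polynomial in $t$. Its value at $t=1$ is an average of revenue over customers within $\ell_\infty$ distance $\eta$ of $z$.

Next, let $D\supset[0,1]$ be a bounded simply connected domain, symmetric about the real axis. Let $\phi_D$ map it conformally onto the unit disc, with $\phi_D(0)=0$ and $\phi_D'(0)>0$. For a polynomial $P$, expand $P(\phi_D^{-1}(w))=\sum_ip_iw^i$ and set $L_kP=\sum_{i\le k}p_i\phi_D(1)^i$. Cauchy's estimate $|p_i|\le\sup_D|P|$ gives

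$$|L_kP-P(1)|\le\frac{\phi_D(1)^{k+1}}{1-\phi_D(1)}\sup_D|P|,\qquad |L_kt^j|\le\frac{\rho^j}{1-\phi_D(1)},\tag{1}$$

where $\rho=\sup_D|t|$. The numbers $L_kt^j$ are real and vanish for $j>k$.

**Algorithm 1 (Continued Moment Matching).**

*Input:* a class $\mathcal G$, an order $k$, a resolution $\eta$, a domain $D$, and a constant $C_H$.

1. Draw the offers $S_i$ independently and uniformly from $\mathcal A$.
2. For all $S\in\mathcal A$, $z\in\mathcal N^d$ and $|H|\le C_Hk$, compute
$$\widehat m_{S,z,H}=\frac{|\mathcal A|}{n}\sum_{i=1}^n\mathbb I(S_i=S)\,r_{y_i}\,L_k\Pi_{z,H}(\cdot\,;z_i).$$
Its expectation is $m_{S,z,H}(G)=L_kP_{S,z,H}(\cdot\,;G)$.
3. Choose $\widehat G\in\mathcal G$ minimizing $\|\widehat m-m(\widehat G)\|_\infty$ up to an error $\phi_D(1)^k$.
4. Output $\widehat S(z)\in\arg\max_{S\in\mathcal A}f_z(S,\widehat G)$.

Step 3 can be made measurable by searching a countable subclass whose moment vectors are dense. We make no claim of computational efficiency.

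## 5 Theory: Omitted Attributes

### 5.1 Notation and Preliminaries

Write $\sigma(u)=1/(1+e^{-u})$ and $\mathbb S=\{u\in\mathbb C:|\operatorname{Im}u|<\pi\}$. The function $\tanh(u/4)$ maps $\mathbb S$ conformally onto the unit disc. Constants $c,C>0$ may depend on $J$, $R$ and the number $\tau$ in each statement, but not on $n,d,k,\eta$.

A random vector $z$ has sub-Gaussian norm at most $\psi$ if $(\mathbb E|\langle v,z\rangle|^p)^{1/p}\le\psi\sqrt p\,\|v\|_2$ for all $v$ and all $p\ge1$. Under Assumption 2 this holds with an absolute constant $\psi$.

We use two standard inequalities.

- *Bretagnolle–Huber* [Tsybakov, 2009]. The two error probabilities of any test between $\mathbb P_+$ and $\mathbb P_-$ sum to at least $\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$.
- *Bernstein's maximal inequality* [Boucheron et al., 2013]. Consider $N$ averages, each of $n$ i.i.d. variables whose absolute value and second moment are at most $V$. The expected largest deviation from the mean is $O(\sqrt x+x)$, where $x=V\log(2N)/n$.

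### 5.2 Main Result

**Theorem 5.1 (Minimax Exponent).** *Fix $J\ge2$, $R>0$ and $\mu$ satisfying Assumption 2. Let $\mathcal G=\mathcal G_{\rm int}$ and $\tau_\star=\tanh(R/4)$.*

*(a) For every $\delta>0$, every sufficiently small $\varepsilon$, and all $d\ge d_0(\varepsilon,\delta)$,*

$$d^{(1-\delta)\log\varepsilon/\log\tau_\star}\le n^*(d,\varepsilon)\le d^{(1+\delta)\log\varepsilon/\log\tau_\star}.$$

*(b) Suppose $\mathcal X$ is finite. If $n\to\infty$ with $d/\log n\to\infty$ and $\log d/\log n\to0$, then*

$$\mathfrak R(n,d)=\tau_\star^{\,(1+o(1))\log n/\log(d/\log n)}.$$

*(c) Suppose $\mathcal X$ is finite. A sequence $d_n$ satisfies $\mathfrak R(n,d_n)=O(n^{-c})$ for some $c>0$ if and only if $d_n=O(\log n)$.*

We derive this from a finite-sample lower bound and a finite-sample upper bound.

### 5.3 Lower Bound

**Theorem 5.2 (One Omitted Attribute).** *Let $0<\tau<\tanh(R/4)$. There are revenues $r$ and a constant $c>0$ with the following property. Let $z$ have any distribution on $[-1,1]^d$ with sub-Gaussian norm at most $\psi$. Let $z^\circ\in\{\pm1\}^d$, let $k$ be odd, and suppose*

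$$n\le\left(\frac{8d}{\psi^2R^2k}\right)^k.\tag{2}$$

*Then there are $G_+,G_-\in\mathcal G_{\rm int}$ such that every seller has $\mathbb E\Delta_{z^\circ}\ge c\tau^k$ under one of them. Both arise from the same logit model in $(z,w)$. They differ only in the density of the omitted attribute $w$, which lies between $1/3$ and $2/3$ on $[-1,1]$.*

The proof needs a change in the density of $w$ that is almost invisible under either of two offers.

**Lemma 5.3 (Hidden Perturbation).** *Let $A>0$ and $0<u_0<\beta$. There are $c_0,\tau_0>0$, depending only on these numbers, such that the following holds for every odd $k$. Some $h:[-A,A]\to[-1/\pi,1/\pi]$ with $\int h=0$ has a transform $\Psi(u)=\int\sigma(u+a)h(a)\,da$ satisfying*

1. *$|\Psi(u)|\le(|u|/4)^k$ and $|\Psi(u+\beta)|\le(|u|/4)^k$ for all real $u$;*
2. *$\Psi(u_0)\ge c_0\tau_0^k$ and $\Psi(u_0+\beta)\le0$.*

*Moreover, $\lim_{\beta\to\infty}\lim_{A\to\infty}\tau_0=\tanh(u_0/4)$.*

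*Proof of Theorem 5.2.* Give alternatives $3,\dots,J$ intercept $-\infty$, so that we may take $J=2$. Apply Lemma 5.3 with $u_0=R$, choosing $\beta$ and $A$ so that $\tau_0\ge\tau$. Let $a=Aw$ have density $(1\pm h)/(2A)$ on $[-A,A]$. Then

$$F_\pm(u):=\mathbb E_\pm\sigma(u+a)=F_0(u)\pm\frac{\Psi(u)}{2A},$$

where $F_0$ corresponds to the uniform density. Set $\gamma=Rz^\circ/d$, $u=\langle\gamma,z\rangle$ and $r_1=1$. The target customer has $u=R$.

*Pricing.* Give the two prices utilities $u+a$ and $u+a+\beta$. Set $r_2=F_0(R)/F_0(R+\beta)$. Then

$$f_{z^\circ}(\{1\},G_\pm)-f_{z^\circ}(\{2\},G_\pm)=\pm\frac{\Psi(R)-r_2\Psi(R+\beta)}{2A}.$$

*Assortment.* Give product 1 utility $u+a+\beta$ and product 2 the constant utility $\log(e^\beta-1)$. Product 1 sells with probability $F_\pm(u+\beta)$ when offered alone, and $F_\pm(u)$ when both products are offered. In the second case, the remaining probability is split between product 2 and no purchase in proportions $1-e^{-\beta}$ and $e^{-\beta}$.

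Define $\nu$ by $1-\nu=(1-F_0(R+\beta))/(1-F_0(R))$. This ratio lies in $(e^{-\beta},1)$, so $r_2=\nu/(1-e^{-\beta})$ lies in $(0,1)$. The offer $\{1,2\}$ earns $\nu+(1-\nu)F_\pm(u)$, and therefore dominates $\{2\}$ and $\emptyset$. Finally,

$$f_{z^\circ}(\{1,2\},G_\pm)-f_{z^\circ}(\{1\},G_\pm)=\pm\frac{(1-\nu)\Psi(R)-\Psi(R+\beta)}{2A}.$$

*Testing.* In both applications, the event $\widehat S(z^\circ)=\{1\}$ defines a test between $G_+$ and $G_-$. By property 2, either error costs at least $c\tau^k$.

Since $|u|\le R$, the numbers $F_\pm(u)$ and $F_\pm(u+\beta)$ are bounded away from $0$ and $1$. By property 1, the conditional divergence of one response is at most $C(|u|/4)^{2k}$, whatever is offered. Also $\|\gamma\|_2=R/\sqrt d$, so $\mathbb E|u|^{2k}\le(2k\psi^2R^2/d)^k$. The chain rule gives, for any adaptive seller,

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le Cn\left(\frac{\psi^2R^2k}{8d}\right)^k\le C.$$

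The Bretagnolle–Huber inequality completes the proof. □

**Remark 5.4.** The coefficients $A$ and $\beta$ do not depend on $n$, $d$ or $k$. With $J=2$ and $w$ recorded, the example is therefore a bounded logit model of the kind studied by Chen et al. A large $A$ is needed only to approach the sharp constant. Every $A>0$ gives the conclusion for some $\tau>0$. If only $s$ features are relevant, the proof applies with $s$ in place of $d$, even when those features are known.

### 5.4 Upper Bound

**Theorem 5.5 (Revenue Bound).** *Let Assumption 2 hold and let $\tanh(R/4)<\tau<1$. There are $D$, $C_H$ and $C$ such that, for every $k\ge1$, every $\eta$ with $q>0$, and*

$$n\ge d\,(2/q)^{Ck}(1+d/k)^k,\tag{3}$$

*Algorithm 1 satisfies $\mathbb E\sup_{z\in\mathcal X^d}\Delta_z\le C(\tau^k+\eta)$ for all $G\in\mathcal G_{\rm int}$.*

The main step is a bias bound that does not depend on the dimension. It requires fixing only $O(k)$ coordinates.

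**Lemma 5.6 (Continuation Bias).** *In the setting of Theorem 5.5, one can choose $C_H$ and $D$ with $\phi_D(1)\le\tau$ so that the following holds. Every $G\in\mathcal G_{\rm int}$ has a set $H(G)$ of size at most $C_Hk/2$ such that*

$$|m_{S,z,H}(G)-P_{S,z,H}(1;G)|\le C\tau^k$$

*for all $S$, all $z\in\mathcal N^d$ and all $H\supseteq H(G)$.*

*Proof of Theorem 5.5.* The coefficient of $t^j$ in $\Pi_{z,H}$ is

$$\prod_{l\in H}\chi_{z_l}(Z_l)\sum_{U\subseteq H^c,\,|U|=j}\ \prod_{l\in U}\bigl(\chi_{z_l}(Z_l)-1\bigr).$$

The terms indexed by $U$ are orthogonal. Each one-coordinate factor has absolute value and second moment at most $1/q$. Hence the coefficient has absolute value and second moment at most $q^{-|H|-j}\binom dj$.

By (1) and the bound $\sum_{j\le k}\binom dj\le e^k(1+d/k)^k$, Bernstein's maximal inequality applies to $\widehat m$ with $V=(2/q)^{C'k}(1+d/k)^k$. There are at most $2^J(2/q)^d$ statistics. If the constant in (3) is large enough, then $\mathbb E\|\widehat m-m(G)\|_\infty\le C\tau^k$. Step 3 then gives

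$$\mathbb E\|m(\widehat G)-m(G)\|_\infty\le C\tau^k.$$

Apply Lemma 5.6 to both models with $H=H(G)\cup H(\widehat G)$. For fixed coefficients, the gradient of revenue in $z$ is $\sum_j\mathbb P_z(j)(r_j-f_z)\gamma_j$. Thus revenue is $R$-Lipschitz in $\ell_\infty$. Every point of $\mathcal X^d$ is within $2\eta$ of $\mathcal N^d$, so

$$\sup_{S,\,z\in\mathcal X^d}|f_z(S,\widehat G)-f_z(S,G)|\le\|m(\widehat G)-m(G)\|_\infty+C\tau^k+6R\eta .$$

The gap of the policy in step 4 is at most twice the left side. □

*Proof of Theorem 5.1.* Use Theorem 5.2 with $z^\circ=(1,\dots,1)$.

(a) For $\tau<\tau_\star$, take the largest odd $k$ with $c\tau^k>\varepsilon$. Then $n^*\ge(c'd/k)^k$. For $\tau>\tau_\star$, take $\eta=\tau^k$ and the smallest $k$ with $2C\tau^k\le\varepsilon$. Then $n^*\le C(\varepsilon,\mu)\,d^{k+1}$. In each case $k=\log\varepsilon/\log\tau+O(1)$. Take $\tau$ close to $\tau_\star$.

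(b) Take $\eta=0$ and $k_*=\log n/\log(d/\log n)$, which tends to infinity. For $k=(1\pm\delta)k_*+O(1)$ and any fixed $C>0$, we have $k\log(Cd/k)=(1\pm\delta+o(1))\log n$. Since $\log d=o(\log n)$, condition (2) eventually holds with the plus sign and (3) with the minus sign. Let $\delta\to0$ and $\tau\to\tau_\star$.

(c) If $d_n=O(\log n)$, then (3) eventually holds with $\eta=0$ and $k=\lfloor\delta\log n\rfloor$, for a small fixed $\delta>0$. Otherwise $d_n/\log n\to\infty$ along a subsequence. There, (2) eventually holds with an odd $k\sim\delta\log n$ for every $\delta>0$, so $\mathfrak R\ge n^{-o(1)}$. □

## 6 Extensions of Theory

### 6.1 Random Slopes

When slopes are random, different customers may care about different features, so no small set $H$ contains all the large coefficients. The exponent is then governed by the set

$$\mathcal D_R=\{t\in\mathbb C:\ |\cos\xi+it\sin\xi|\le e^{\pi|\xi|/R}\ \text{ for all real }\xi\}.$$

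This is a compact convex intersection of discs, with $[-1,1]$ in its interior. Let $\phi$ map its interior conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$.

**Theorem 6.1 (Mixed Logit).** *Let $\mu$ be uniform on $\{\pm1\}$ and let $\mathcal G=\mathcal G_{\rm mix}$. All three conclusions of Theorem 5.1 hold with $\tau_\star=\phi(1)$. Moreover,*

$$\tanh(R/4)<\phi(1)<\tanh((R+2)/4).$$

The proof is in Appendix C. For this design, arbitrary variation in tastes costs strictly more than an omitted attribute, but less than an omitted attribute with $R$ increased by two.

### 6.2 The Average Customer after a Shift

The customer in Theorem 5.2 is rare under the design. A shift in feature means makes the loss typical.

**Corollary 6.2.** *Fix $t\in(0,1]$ and $0<\tau<\tanh(tR/4)$. Let the design, $n$ and $k$ be as in Theorem 5.2. Let a future customer $Z'$ have independent coordinates in $[-1,1]$ with mean $t$. For suitable revenues, every seller has $\mathbb E\Delta_{Z'}\ge c\tau^k-R/\sqrt d$ under some model with one omitted attribute. Here $c$ may also depend on $t$.*

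*Proof.* Repeat the construction with $\gamma=(R/d,\dots,R/d)$, taking $u_0=tR$ and defining $r_2$ at $tR$ instead of $R$. The divergence bound is unchanged. The revenue differences are $1$-Lipschitz in $u$. Conditionally on $Z'$, either testing error therefore costs at least $c\tau^k-|\langle\gamma,Z'\rangle-tR|$. The last term has expectation at most $R/\sqrt d$. □

### 6.3 Finitely Many Latent Classes

A polynomial loss already appears with two hidden classes, such as unlabeled business and leisure travelers.

**Proposition 6.3.** *Let $\mu$ be uniform on $\{\pm1\}$ and fix $K\ge2$. Let $\mathcal G$ consist of the members of $\mathcal G_{\rm mix}$ with at most $K$ atoms. If $d\to\infty$ and $n=O(d^{3K-2})$, then $\liminf\mathfrak R(n,d)>0$.*

*Proof.* Write $\bar z=d^{-1}\sum_lz_l$. Let the demand for alternative 1, offered alone, be $F(\bar z)$, where

$$F(t)=\sum_{i=1}^K\pi_i\,\sigma(a_i+b_it),\qquad 0<b_1<\dots<b_K<R,$$

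and the weights are positive and sum to one. The function $F$ determines its parameters. Indeed, the poles nearest the real axis and their residues give $(a_K,b_K,\pi_K)$, and one continues by subtraction.

The parameters form an open subset of $\mathbb R^{3K-1}$. By invariance of domain, the map to the first $3K-2$ Taylor coefficients at zero is not injective. So there are $F_+\ne F_-$ with $|F_+(t)-F_-(t)|\le C|t|^{3K-2}$ on $[-1,1]$.

Choose $t_0\in(-1,1)$ where they differ. Set $r_1=1$ and $r_2=(F_+(t_0)+F_-(t_0))/2$, and give alternatives $3,\dots,J$ intercept $-\infty$. Let the intercept of alternative 2 tend to $+\infty$, as justified in Appendix C.3. Offers containing alternative 2 then earn $r_2$ and reveal nothing. The divergence is at most $Cn\,\mathbb E\bar z^{\,6K-4}=O(1)$. Either testing error costs a constant at a customer with $|\bar z-t_0|\le1/d$. □

## 7 Extensions and Future Work

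A guarantee for every customer at the rate $d/\sqrt n$ depends on knowing the shape of the demand curve exactly. One omitted attribute leaves that shape uncertain enough to make the sample complexity quasi-polynomial.

Our results fix the leading constant in the exponent and leave lower-order terms open. The upper bounds use independent features with a known marginal, and their constants depend on $J$. It remains to treat dependent features and growing catalogs, and to find the random-slope exponent beyond uniform binary designs.

## A Proof of Lemma 5.3

We first record a form of the classical Stieltjes inversion formula.

**Lemma A.1.** *Let $E$ be holomorphic on $\mathbb S$ and continuous on its closure, with $|E(u)|=O(e^{-b|\operatorname{Re}u|})$ for some $b>0$. Put*

$$h(a)=\frac{E(-a+i\pi)-E(-a-i\pi)}{2\pi i}.$$

*Then $\int h=0$, and $E(u)=\int\sigma(u+a)h(a)\,da$ for real $u$.*

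*Proof.* Integrating $E$ around the boundary of the strip gives the first claim. For the second, integrate $E(v)/(1-e^{v-u})$. Its only pole is at $v=u$, with residue $-E(u)$. At $v=-a\pm i\pi$, the factor $1/(1-e^{v-u})$ equals $\sigma(u+a)$. □

*Proof of Lemma 5.3.* The function

$$s(x)=\sqrt{\frac{x+e^{-A}}{1+xe^{-A}}}$$

maps the Riemann sphere minus $[-e^A,-e^{-A}]$ conformally onto the right half-plane. It is positive, finite and increasing on $[0,\infty]$. For $y\in[0,\infty]$, let

$$b_y(x)=\frac{s(x)-s(y)}{s(x)+s(y)}.$$

Then $|b_y|\le1$ and $b_y(y)=0$. Define

$$\Psi(u)=b_0(e^u)\,b_\infty(e^u)\,\bigl(b_1(e^u)\,b_{e^\beta}(e^u)\bigr)^k.$$

This function is holomorphic on $\mathbb S$, continuous on its closure, and bounded by $1$. The first two factors make it decay exponentially. Lemma A.1 applies with $h(a)=\pi^{-1}\operatorname{Im}\Psi(-a+i\pi)$. For $|a|>A$, the number $s(-e^{-a})$ is real, so $h(a)=0$.

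Both $u\mapsto b_1(e^u)$ and $u\mapsto b_{e^\beta}(e^{u+\beta})$ map $\mathbb S$ into the disc and vanish at zero. For real $u$, Schwarz's lemma bounds them by $\tanh(|u|/4)\le|u|/4$. This proves property 1.

For $x>0$, the sign of $b_y(x)$ is that of $x-y$. Since $0<u_0<\beta$ and $k$ is odd, $\Psi(u_0)>0>\Psi(u_0+\beta)$. Property 2 follows with

$$c_0=|b_0(e^{u_0})b_\infty(e^{u_0})|,\qquad\tau_0=|b_1(e^{u_0})b_{e^\beta}(e^{u_0})|.$$

As $A\to\infty$ we have $s(x)\to\sqrt x$. Hence $\tau_0\to\tanh(u_0/4)\tanh((\beta-u_0)/4)$, which gives the stated limit. □

## B Proof of Lemma 5.6

For $\omega\in\mathbb R^J$, let $N(\omega)=\max\{\sum_j\omega_j^+,\sum_j\omega_j^-\}$. Note that $\|\omega\|_1\le2N(\omega)$.

**Lemma B.1 (Exponential Representation).** *For $G\in\mathcal G_{\rm mix}$ and $S\in\mathcal A$,*

$$f_z(S,G)=\int e^{\langle\alpha+i\xi,z\rangle}\,dM,\qquad\alpha=\sum_j\epsilon_j\gamma_j,\quad\xi=\sum_j\omega_j\gamma_j .$$

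*Here $M$ is a complex measure on the coefficients drawn from $G$, on $\epsilon\in\{\pm\frac14\}^J$, and on $\omega\in\mathbb R^J$. For each $\kappa<\pi$, the integral $\int e^{\kappa N(\omega)}d|M|$ is bounded in terms of $\kappa$ and $J$ alone. Furthermore, $\|\alpha\|_1\le JR/4$ and $\|\xi\|_1\le RN(\omega)$.*

*Proof.* Fix the intercepts and let

$$\Phi(u)=\frac{\sum_{j\in S}r_je^{a_j+u_j}}{1+\sum_{j\in S}e^{a_j+u_j}},\qquad\Phi_1(u)=\frac{\Phi(u)}{\prod_{j=1}^J\cosh(u_j/4)}.$$

Suppose $0,\operatorname{Im}u_1,\dots,\operatorname{Im}u_J$ lie in an interval of length $\kappa'<\pi$. The denominator of $\Phi$ then has modulus at least $\cos(\kappa'/2)$ times the sum of the moduli of its terms. So $\Phi_1$ is holomorphic on this convex tube, and

$$|\Phi_1(u)|\le C(\kappa',J)\,e^{-\|\operatorname{Re}u\|_1/4}.$$

Shift the contour of its Fourier transform to $\operatorname{Im}u_j=-\kappa'\mathbb I(\omega_j>0)$, or to $\operatorname{Im}u_j=\kappa'\mathbb I(\omega_j<0)$. The better of the two choices gives

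$$|\widehat\Phi_1(\omega)|\le C(\kappa',J)\,e^{-\kappa'N(\omega)}.$$

Apply Fourier inversion and expand the hyperbolic cosines into exponentials. Then substitute $u_j=\langle\gamma_j,z\rangle$ and integrate over $G$. This gives $M$, and taking $\kappa'>\kappa$ gives the moment bound.

The bound on $\alpha$ is immediate. For $\xi$, put $\omega_0=-\sum_{j\ge1}\omega_j$. The positive and negative parts of $(\omega_0,\dots,\omega_J)$ both have mass $N(\omega)$. Hence $\xi$ is $N(\omega)$ times an average of differences $\gamma_j-\gamma_l$, and Assumption 1 applies. □

*Proof of Lemma 5.6.* Let $\tau_\star=\tanh(R/4)$ and

$$D=\{t:\ Rt\in\mathbb S,\ |\tanh(Rt/4)|<\tau_\star/\tau\}.$$

Then $\phi_D(t)=(\tau/\tau_\star)\tanh(Rt/4)$, so $\phi_D(1)=\tau$. The domain is bounded, and $|\operatorname{Im}t|\le\kappa_0/R$ on it for some $\kappa_0<\pi$. Set

$$\kappa_1=(\kappa_0+\pi)/2,\qquad\Lambda=1+2\rho R,\qquad W=\log(\Lambda/\tau).$$

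Write $\mu_x=\chi_x\mu$ and $\zeta=\alpha+i\xi$. By Lemma B.1, $P_{S,z,H}=\int P_\zeta\,dM$, where

$$P_\zeta(t)=\prod_{l\in H}\mathbb E_{\mu_{z_l}}e^{\zeta_lX}\prod_{l\notin H}\Bigl((1-t)\,\mathbb E_\mu e^{\zeta_lX}+t\,\mathbb E_{\mu_{z_l}}e^{\zeta_lX}\Bigr).$$

It suffices to prove

$$|L_kP_\zeta-P_\zeta(1)|\le C\tau^ke^{\max(\kappa_1,2)N(\omega)},\tag{4}$$

since $\max(\kappa_1,2)<\pi$ and we can then integrate against $|M|$.

*Low frequencies: $N(\omega)\le Wk$.* Because $\mu$ is centered, a factor with $l\notin H$ equals $1+tx_l\zeta_l+O(|\zeta_l|^2)$, uniformly for $t\in D$ and $|\zeta_l|\le1$. Here $x_l\in[-1,1]$ is the mean of $\mu_{z_l}$. We have

$$\operatorname{Re}(tx_l\zeta_l)\le\rho|\alpha_l|+\kappa_0|\xi_l|/R,\qquad|1+v|\le e^{\operatorname{Re}v+|v|^2/2}.$$

So there is a constant $\delta_0>0$ such that the factor has modulus at most $\exp(C|\alpha_l|+\kappa_1|\xi_l|/R)$ whenever $|\zeta_l|\le\delta_0$. Define

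$$H(G)=\Bigl\{l:\ \max_j|\gamma_{jl}|>\frac{\delta_0}{(2W+J)k}\Bigr\}.$$

This set has at most $JR(2W+J)k/\delta_0$ elements, which determines $C_H$. Outside it, $|\zeta_l|\le(J/4+2Wk)\max_j|\gamma_{jl}|\le\delta_0$. Factors with $l\in H$ have modulus at most $e^{|\alpha_l|}$. Therefore $\sup_D|P_\zeta|\le Ce^{\kappa_1N(\omega)}$, and (1) gives (4).

*High frequencies: $N(\omega)>Wk$.* Each factor has constant term at most $e^{|\alpha_l|}$ and linear coefficient at most $2|\zeta_l|e^{|\alpha_l|}$ in modulus. The coefficient of $t^j$ in $P_\zeta$ is therefore at most $C(2\|\zeta\|_1)^j/j!$. By (1),

$$|L_kP_\zeta|\le C\sum_{j\le k}\frac{(2\rho\|\zeta\|_1)^j}{j!}\le C\Lambda^ke^{2\rho\|\zeta\|_1/\Lambda}\le C\Lambda^ke^{N(\omega)}.$$

Also $|P_\zeta(1)|\le C$. Since $1\le\Lambda^k=\tau^ke^{Wk}\le\tau^ke^{N(\omega)}$, inequality (4) follows. □

## C Proof of Theorem 6.1

Write $\ell_\xi(t)=\cos\xi+it\sin\xi$.

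### C.1 The Set $\mathcal D_R$

The set is closed, convex and invariant under conjugation. The constraint at $\xi=\pi/2$ makes it bounded. For $x\in[-1,1]$ we have $|\ell_\xi(t)|\le1+|t-x||\xi|$. Thus $\mathcal D_R$ contains every point within distance $\pi/R$ of $[-1,1]$.

Letting $\xi\to0$ from both sides shows that $|\operatorname{Im}t|\le\pi/R$ on $\mathcal D_R$. Its interior is therefore a proper subdomain of $\mathbb S/R$. Schwarz's lemma gives $\phi(1)>\tanh(R/4)$.

For the other inequality, use the hyperbolic metric with density $2/(1-|w|^2)$ on the disc. Fix $x\in[0,1)$ and put $y=R(1-x)/4$. On $\mathbb S/4$ we have $|\tanh v|\ge\tanh|\operatorname{Re}v|$. Hence $\mathcal D_R$ contains

$$\{t\in\mathbb S/R:\ |\tanh(R(t-x)/4)|<\tanh y\}.$$

It also contains the disc of radius $\pi/R$ about $x$. By comparison with these two domains, its hyperbolic density at $x$ is at most $\frac R2\min(\coth y,4/\pi)$. Integrating over $[0,1]$,

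$$2\operatorname{artanh}\phi(1)\le\frac R2+2\Bigl(\frac4\pi-1\Bigr)+2\int_1^\infty(\coth y-1)\,dy<\frac R2+1.$$

### C.2 Upper Bound

Let $\phi(1)<\tau<1$ and $\eta=0$. Take $D=\lambda\operatorname{int}\mathcal D_R$, with $\lambda<1$ so close to $1$ that $\phi_D(1)=\phi(1/\lambda)\le\tau$. For $t\in D$,

$$|\ell_\xi(t)|\le\lambda e^{\pi|\xi|/R}+1-\lambda.$$

The logarithm of the right side is convex in $|\xi|$ and vanishes at zero. Its chord on $[0,\pi/2]$ has slope $\kappa/R$ for some $\kappa<\pi$. Since $|\ell_\xi(t)|$ is $\pi$-periodic in $\xi$, we get $|\ell_\xi(t)|\le e^{\kappa|\xi|/R}$ for all real $\xi$.

In the notation of Appendix B, a factor with $l\notin H$ is $\cosh\zeta_l+tz_l\sinh\zeta_l$. It differs from $\ell_{z_l\xi_l}(t)$ by at most $C|\alpha_l|$. Therefore $\sup_D|P_\zeta|\le Ce^{\kappa N(\omega)}$ at every frequency.

By (1) and Lemma B.1, the conclusion of Lemma 5.6 holds on $\mathcal G_{\rm mix}$ with $H(G)=\emptyset$. The proof of Theorem 5.5 then applies without change.

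### C.3 Lower Bound

For a function $F$ on $\{\pm1\}^d$, let $\|F\|_*$ be the infimum of the total variation of complex measures $M$ such that

$$F(z)=\int\sigma(a+\langle\gamma,z\rangle)\,dM,\qquad a\in\mathbb R,\ \|\gamma\|_1\le R.$$

This is a norm on the finite-dimensional space where it is finite. All bounds below are uniform in $d$. Recall that $\bar z=d^{-1}\sum_lz_l$.

*Step 1: for integers $p\ge1$ and real $\xi$, we have $\|\ell_\xi(\bar z)^p\|_*\le Cp\,e^{\pi p|\xi|/R}$.*

Let $\gamma$ be $R/p$ times a sum of $p$ independent, uniformly chosen coordinate vectors. Put $\omega=p\xi/R$. Then $\mathbb E_\gamma e^{i\omega\langle\gamma,z\rangle}=\ell_\xi(\bar z)^p$.

The index $\langle\gamma,z\rangle$ takes values among $u_j=R(2j/p-1)$, $0\le j\le p$. At these points $e^{i\omega u}$ agrees with

$$E(u)=e^{i\omega u}\Bigl(1-\prod_{j=0}^p\tanh^2\frac{u-u_j}4\Bigr).$$

On the closure of $\mathbb S$, each hyperbolic tangent has modulus at most $1$. Hence

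$$|E(u)|\le e^{\pi|\omega|}\sum_j|\cosh((u-u_j)/4)|^{-2}.$$

Lemma A.1 represents $E$ with $\int|h|\le Cp\,e^{\pi|\omega|}$. Averaging over $\gamma$ proves the claim. The case $\xi=0$ covers constant functions.

*Step 2: the norm $\|(w-\bar z)^{-1}\|_*$ is bounded for $w$ in any compact set disjoint from $\mathcal D_R$.*

If $w\notin\mathcal D_R$, choose $\xi$ with $|\ell_\xi(w)|>e^{\pi|\xi|/R}$. Then $\sin\xi\ne0$, and

$$\frac1{w-\bar z}=\frac{i\sin\xi}{\ell_\xi(w)-\ell_\xi(\bar z)}=i\sin\xi\sum_{p\ge0}\frac{\ell_\xi(\bar z)^p}{\ell_\xi(w)^{p+1}}.$$

By Step 1, the series converges in norm, uniformly near $w$. Compactness gives the claim.

*Step 3: two demand curves.*

Let $0<\tau<\phi(1)$, and choose $\lambda<1$ with $\phi(\lambda)\ge\tau$. The function $\Psi(t)=\phi(\lambda t)^k$ is holomorphic and bounded by $1$ on $\lambda^{-1}\operatorname{int}\mathcal D_R$. Apply Cauchy's formula on the boundary of $\lambda^{-1/2}\mathcal D_R$. Step 2 gives $\|\Psi(\bar z)\|_*<C_0$, with $C_0$ independent of $k$ and $d$.

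Taking real parts, $\Psi(\bar z)/(4C_0)$ is represented by a signed measure $M=M^+-M^-$ of total variation at most $1/4$. Keep $M^+$, and move $M^-$ from $(a,\gamma)$ to $(-a,-\gamma)$. Since $\sigma(-x)=1-\sigma(x)$, this adds a constant in $[0,1/4]$ to the represented function. Place the remaining mass, at least $3/4$, at a point $(a_0,0)$ chosen to make the total constant $1/2$. Doing the same for $-M$ shows that

$$F_\pm(z)=\frac12\pm\frac{\Psi(\bar z)}{4C_0}$$

are both mixed logit demand curves, with values in $[1/4,3/4]$.

*Step 4: the decision.*

Give alternative 1 these mixing distributions and $r_1=1$. Give alternative 2 the same slopes, revenue $r_2=1/2$, and a nonrandom intercept $a_2$. Give all other alternatives intercept $-\infty$.

For fixed $n$ and $d$, the finitely many choice probabilities converge as $a_2\to+\infty$. Expected gaps therefore converge uniformly over sellers, and it suffices to treat the limit. In the limit, an offer containing alternative 2 earns $1/2$ and reveals nothing. The offer $\{1\}$ earns $F_\pm(z)$. At $z=(1,\dots,1)$, either testing error costs at least $\tau^k/(4C_0)$.

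Since $\mathcal D_R$ contains the disc of radius $\pi/R$ about zero, Schwarz's lemma gives $|\phi(t)|\le R|t|/\pi$. Also $\mathbb E\bar z^{\,2k}\le(2k/d)^k$. For every adaptive seller,

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le Cn\,\mathbb E\Psi(\bar z)^2\le Cn\Bigl(\frac{R^2k}{4d}\Bigr)^k.$$

Thus $\mathfrak R(n,d)\ge c\tau^k$ whenever $n\le(4d/(R^2k))^k$.

Appendices C.2 and C.3 supply the two finite-sample bounds used in the proof of Theorem 5.1, with $\phi(1)$ in place of $\tanh(R/4)$. That proof now gives conclusions (a)–(c). □
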